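# Successive eigenvalue over-relaxation: convergence from almost every admissible subspace and cluster-robust estimates

Claude

*Autonomous unpublished manuscript*

We study relaxation methods for the $m$ smallest eigenvalues of $Au=\lambda Bu$, with $A$ and $B$ symmetric positive definite. A step enlarges an $m$-dimensional subspace by one of several fixed subspaces $V_j$, which together span the space, applies the Rayleigh–Ritz procedure, and over-relaxes with a parameter $0<\omega<2$. Call a subspace *admissible* if its Ritz values lie below all Rayleigh quotients in the $V_j$. We prove that the cyclic iteration converges from every admissible subspace, and that from almost every one it finds the $m$ smallest eigenvalues, whatever their multiplicities and gaps. The admissibility threshold cannot in general be raised. Once the total error of the Ritz values is small enough, each $\lambda_i<\lambda_{m+1}$ is approximated at a linear rate. Neither the rate nor the smallness condition involves any spectral gap except $\lambda_{m+1}-\lambda_i$. For the Laplacian we obtain level-independent estimates for a pointwise block multigrid cycle whose coarsest mesh resolves the wanted wavelengths, and an asymptotic factor $1-ch$ for coordinate over-relaxation on a square grid.

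**Keywords:** generalized eigenvalue problem; over-relaxation; subspace correction; Rayleigh quotient multigrid; almost sure convergence; multiple and clustered eigenvalues

## Prolegomena

Successive over-relaxation (SOR) for positive definite linear systems comes with two assurances. It reaches the right answer for every $0<\omega<2$, without a good initial guess (Ostrowski 1954). Its speed can also be estimated from the underlying decomposition of the space (Young 1971; Xu 1992).

Ovtchinnikov & Xanthis (2001) named their successive eigenvalue relaxation (SER) after SOR, and sought comparable assurances for multiple and clustered eigenvalues. Their theory identifies the limit when all $m$ initial Ritz values already lie below $\lambda_{m+1}$. If $\lambda_m$ and $\lambda_{m+1}$ belong to one cluster, this asks for an almost converged start. If they coincide, it cannot be satisfied.

Here we take the analogy with SOR literally. We keep the step of SER, which enlarges a subspace and discards the highest Ritz vectors, but let it run through fixed directions, as SOR does. Both assurances then have counterparts in which small spectral gaps play no part.

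## 1. Introduction

We consider the problem

$$Au=\lambda Bu \tag{1.1}$$

in $\mathbb R^N$, with eigenvalues $0<\lambda_1\le\dots\le\lambda_N$, of which the first $m<N$ are wanted.

For preconditioned gradient methods, to which SER belongs, there are sharp single-vector estimates (Knyazev & Neymeyr 2003) and cluster-robust block estimates (Ovtchinnikov 2006; Zhou & Neymeyr 2019). For a general preconditioner, the results known to us guarantee the wanted limit only under a closeness condition on the start. Alimisis *et al.* (2024) weaken that condition for one vector. Bresch & Melnyk (2026) obtain global convergence for one vector with random search directions and a spectral gap.

Relaxation along fixed directions is older. Coordinate relaxation of one Rayleigh quotient was studied by Faddeev & Faddeeva (1963), Kahan (1966) and Ruhe (1974), who knew its asymptotic connection with linear relaxation. Kahan already concluded that such iterations almost always reach the right answer, and we claim no priority for that phenomenon when $m=1$. Rayleigh quotient multigrid is due to Mandel & McCormick (1989). For the smallest eigenvalue, Cai *et al.* (1997) proved local convergence of its V-cycle and convergence of a full multigrid version, and Chan & Sharapov (2002) treated general subspace corrections. Block algorithms were proposed by Schwarz (1977) and Hetmaniuk (2007).

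We establish the following for any block size and any fixed cyclic decomposition.

1. A block Rayleigh–Ritz step can be over-relaxed so that no Ritz value of an admissible subspace increases (lemma 3.1).
2. From almost every admissible start the iteration converges to the $m$ smallest eigenvalues, even if $\lambda_m=\lambda_{m+1}$ (theorem 3.5). For coordinate relaxation of the five-point Laplacian, admissibility only requires Ritz values below $4h^{-2}$.
3. When the total error is small, a sweep reduces the error of each eigenvector with $\lambda_i<\lambda_{m+1}$ almost as much as a certain linear SOR sweep does (theorem 4.2). This estimate is non-asymptotic and allows the block to cut through a cluster.

The obstacle in item 2 is that an exact minimization step is nowhere invertible. Instability of the wrong limits is therefore not enough, since a sweep might map an open set into a stable manifold. The usual saddle avoidance theorems exclude this by assuming a Jacobian that is non-singular everywhere or almost everywhere (Lee *et al.* 2019; Cheridito *et al.* 2024). Lemma 3.4, which we have not found in the literature, needs no such assumption for analytic maps of a connected manifold. Outside the admissible set the collapse does occur (§5c).

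## 2. Notation

Put $a(u,v)=(Au,v)$, $b(u,v)=(Bu,v)$ and $a_\lambda=a-\lambda b$, and abbreviate $a_\lambda(u,u)$ to $a_\lambda(u)$. The Ritz values of (1.1) in a subspace $X$ are $\lambda_1(X)\le\lambda_2(X)\le\cdots$.

Let $V_1,\dots,V_J$ be non-zero subspaces with sum $\mathbb R^N$. Overlaps and repetitions are allowed. Set

$$\nu=\min_j\lambda_1(V_j),\qquad \mathcal U=\{X:\ \dim X=m,\ \lambda_m(X)<\nu\}.$$

We assume throughout that $\lambda_m<\nu$. The *admissible set* $\mathcal U$ is then a non-empty open subset of the Grassmann manifold. 'Almost every' refers to the invariant measure on that manifold.

For the analysis only, fix $\sigma\in[\lambda_m,\nu)$ and let $\mathcal U_\sigma=\{X\in\mathcal U:\lambda_m(X)\le\sigma\}$. Define a scalar product and an operator $0<K<I$ by

$$[u,v]=a(u,v)+\sigma b(u,v),\qquad [Ku,v]=\sigma b(u,v).$$

Norms, angles, adjoints and orthogonal complements refer to $[\cdot,\cdot]$, and $\|\cdot\|_F$ is the Frobenius norm. We have $|a_\lambda(u,v)|\le\|u\|\|v\|$ for $0\le\lambda\le\sigma$. The eigenvalues and Ritz values of $K$ are $\mu_i=\sigma/(\lambda_i+\sigma)$ and $\mu_i(X)=\sigma/(\lambda_i(X)+\sigma)$. As a quadratic form,

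$$K\ge\tfrac12\ \text{ on }X\in\mathcal U_\sigma,\qquad K\le\tfrac12-\delta\ \text{ on }V_j,\qquad \delta=\frac{\nu-\sigma}{2(\nu+\sigma)}. \tag{2.1}$$

With $P_X$ the orthogonal projector onto $X$, the residual and the total error are

$$R(X)=(I-P_X)KP_X,\qquad \Phi(X)=\sum_{i=1}^m(\mu_i-\mu_i(X))=\sum_{i=1}^m\mu_i-\operatorname{tr}KP_X .$$

For $X\in\mathcal U_\sigma$, the difference $\lambda_i(X)-\lambda_i$ lies between $\sigma$ and $4\sigma$ times $\mu_i-\mu_i(X)$.

We describe the decomposition by the usual constants of linear theory (Xu 1992). Let $Q_j$ be the orthogonal projector onto $V_j$. For a tuple $\mathbf v=(v_j)$ with $v_j\in V_j$, put $|\mathbf v|^2=\sum\|v_j\|^2$. Let $\alpha_0,\alpha^0,\beta>0$ satisfy

$$\alpha_0I\le\sum_jQ_j\le\alpha^0I,\qquad \sum_j\Big\|Q_jS\sum_{i<j}v_i\Big\|^2\le\beta^2|\mathbf v|^2\quad(S=I,K). \tag{2.2}$$

Then $\|\sum v_j\|^2\le\alpha^0|\mathbf v|^2$, and every $y$ has a splitting $y=\sum v_j$ with $|\mathbf v|^2\le\|y\|^2/\alpha_0$.

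The letters $c$ and $C$ denote positive constants depending only on $\alpha_0,\alpha^0,\beta,\delta$ and $\omega$. The method does not use $\sigma$ or the constants in (2.2).

## 3. The over-relaxation method

Fix $0<\omega<2$. For $X\in\mathcal U$ the sum $Z=X+V_j$ is direct, and the minimax principle gives

$$\lambda_m(Z)\le\lambda_m(X)<\nu\le\lambda_{m+1}(Z). \tag{3.1}$$

Let $\hat X$ be spanned by the first $m$ Ritz vectors in $Z$, and $W$ by the others. These subspaces are orthogonal in both $a$ and $b$. For $x=\hat x+w$, with $\hat x\in\hat X$ and $w\in W$, define

$$Tx=\hat x+(1-\omega)w,\qquad F_j(X)=TX. \tag{3.2}$$

Since $X\cap W=\{0\}$, the subspace $F_j(X)$ has dimension $m$. The iteration is

$$X^{n+1}=F(X^n),\qquad F=F_J\circ\dots\circ F_1 .$$

Each step solves an eigenvalue problem of order $m+\dim V_j$. For $\omega=1$ it returns $\hat X$, and is the SER step with $V_j$ in place of the residual direction.

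If $a_\lambda$ is positive definite on a subspace $W$, let $\Pi(W,\lambda)$ be the $a_\lambda$-orthogonal projector of $\mathbb R^N$ onto $W$. In (3.2) we have $w=\Pi(W,\lambda)x$ for *every* $\lambda<\nu$. Thus the step is a linear SOR step for all these shifts at once. In particular, if $u$ is an eigenvector with eigenvalue $\lambda<\nu$, then $\Pi(W,\lambda)u=0$, and

$$T(u-y)=u-(I-\omega\Pi(W,\lambda))y\qquad\text{whenever }u-y\in X. \tag{3.3}$$

**Lemma 3.1.** *The set $\mathcal U$ is connected, each $F_j$ maps it real-analytically into itself, and $\lambda_i(F_j(X))\le\lambda_i(X)$ for all $i\le m$. If $X\in\mathcal U_\sigma$ and $\varepsilon=\|P_X-P_{\hat X}\|_F$, then*

$$\|P_{F_j(X)}-P_{\hat X}\|_F\le\varepsilon,\qquad \Phi(X)-\Phi(F_j(X))\ge\tfrac12\omega(2-\omega)\delta^2\varepsilon^2. \tag{3.4}$$

*Proof.* Split vectors as $x'+x''$, where $x'$ lies in the span of the eigenvectors with eigenvalues below $\nu$ and $x''$ in the span of the rest. As $s$ falls from 1 to 0, $a_\nu(x'+sx'')$ does not increase. This deforms $\mathcal U$ within itself onto the Grassmann manifold of the first span, which is connected.

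For $\lambda<\nu$,

$$a_\lambda(Tx)=a_\lambda(x)-\omega(2-\omega)a_\lambda(w)\le a_\lambda(x).$$

Apply this with $\lambda=\lambda_i(X)$ on the span of the first $i$ Ritz vectors of $X$ to obtain $\lambda_i(TX)\le\lambda_i(X)$. By the strict inequality in (3.1), the spectral projector of $Z$ onto $\hat X$ depends analytically on $X$. Hence so do $W$ and $F_j(X)$.

The subspace $X$ is the graph of a linear map $\hat X\to W$. The singular value decomposition of this map gives an orthonormal basis $\cos\varphi_k\,\hat x_k+\sin\varphi_k\,w_k$ of $X$. Here the $\hat x_k\in\hat X$ are orthonormal, as are the $w_k\in W$ with $\varphi_k\ne0$. The subspace $TX$ has a basis of the same form, with $\tan\varphi_k'=(1-\omega)\tan\varphi_k$. Since $\varepsilon^2=2\sum\sin^2\varphi_k$, the first inequality in (3.4) follows. Moreover,

$$\Phi(X)-\Phi(TX)=\omega(2-\omega)\sum_k\sin^2\varphi_k\cos^2\varphi_k'\,\big([K\hat x_k,\hat x_k]-[Kw_k,w_k]\big).$$

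By (3.1), $K\le\frac12-\delta$ on $W$, so the last factor is at least $\delta$. Also $\frac12\le\cos^2\varphi_k+(\frac12-\delta)\sin^2\varphi_k$ by (2.1), which gives $\cos^2\varphi_k'\ge\cos^2\varphi_k\ge\delta$. ∎

Now follow one sweep from $X_0=X\in\mathcal U_\sigma$, with $X_j=F_j(X_{j-1})$. Let $\hat X_j$ and $W_j$ be the two Ritz subspaces of step $j$, and let $P_j$ and $\hat P_j$ project onto $X_j$ and $\hat X_j$. Put

$$\varepsilon_j=\|P_{j-1}-\hat P_j\|_F,\qquad E^2=\sum_j\varepsilon_j^2,\qquad \Delta_j=\hat P_j-P_0.$$

By (3.4),

$$cE^2\le\Phi(X)-\Phi(F(X)). \tag{3.5}$$

The next lemma controls the motion of the subspace without any factor $J$.

**Lemma 3.2.** *If $E\le\delta/(6\sqrt{\alpha^0})$, then for all $j$*

$$\|P_j-P_0\|_F+\|\Delta_j\|_F\le CE,\qquad\text{and}\qquad \sum_j\|\Delta_jSQ_j\|_F^2\le CmE^2\quad(S=I,K). \tag{3.6}$$

*Proof.* Let $v\in V_j$ and $x\in X_j$ be unit vectors. The difference of the projectors onto $x$ and $v$ has non-zero eigenvalues $\pm\sin\angle(x,v)$. Hence

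$$\delta\le[Kx,x]-[Kv,v]\le\sin\angle(x,v).$$

The same argument applies to $\hat X_j$, so

$$\|(I-P_j)v\|\ge\delta\|v\|,\qquad \|(I-\hat P_j)v\|\ge\delta\|v\|\qquad(v\in V_j). \tag{3.7}$$

Let $Y_0:\mathbb R^m\to X_0$ be an isometry. Since $X_{j-1}\oplus V_j=X_j\oplus V_j$, there are unique maps $G_j:\mathbb R^m\to V_j$ such that $Y_j=Y_{j-1}+G_j$ has range $X_j$. By (3.7) and (3.4),

$$\delta\|G_j\|_F\le\|(I-P_j)Y_{j-1}\|_F\le2\varepsilon_j\|Y_{j-1}\|.$$

Using (2.2), we obtain by induction

$$\|G_j\|_F\le3\varepsilon_j/\delta,\qquad \|Y_j-Y_0\|_F\le3\sqrt{\alpha^0}E/\delta\le\tfrac12.$$

Therefore $\Psi_j=Y_j(Y_j^*Y_j)^{-1}$ satisfies $\|\Psi_j\|\le2$ and $\|\Psi_j-\Psi_0\|_F\le CE$. The identity

$$P_j-P_0=\Psi_j(Y_j-Y_0)^*+(\Psi_j-\Psi_0)Y_0^*$$

and the definition of $\varepsilon_j$ give the first bound in (3.6). They also give

$$\|\Delta_jSQ_j\|_F\le\varepsilon_j+2\Big\|Q_jS\sum_{i<j}G_i\Big\|_F+CE\|Q_jSY_0\|_F .$$

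Square and sum, applying (2.2) to each column and using $\|SY_0\|_F^2\le m$. ∎

**Corollary 3.3.** *For every $X\in\mathcal U_\sigma$,*

$$\Phi(X)-\Phi(F(X))\ge\frac cm\|R(X)\|_F^2. \tag{3.8}$$

*Proof.* By (3.5) it suffices to show that $\|R(X)\|_F^2\le CmE^2$. If $E$ exceeds the bound in lemma 3.2, this follows from $\|R(X)\|_F^2\le m$. Otherwise use the Galerkin condition $Q_jR(\hat X_j)=0$ and the identity

$$R(X)-R(\hat X_j)=\Delta_jK\hat P_j-(I-P_0)K\Delta_j.$$

They yield

$$\|Q_jR(X)\|_F\le\|Q_j\Delta_j\|_F+\|Q_jK\Delta_j\|_F+\|Q_jP_0\|_F\|\Delta_j\|.$$

Square and sum, and apply (2.2) and (3.6). ∎

The following lemma is independent of (1.1). Its cone argument is standard. The comparison of ranks replaces invertibility.

**Lemma 3.4.** *Let $f$ be a real-analytic map of a connected analytic manifold into itself. Call a fixed point $z$ unstable if $Df(z)$ has an eigenvalue of modulus greater than 1. Then the points whose orbits converge to unstable fixed points form a null set.*

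*Proof.* Work in a chart about an unstable fixed point $z$. Split vectors as $\xi=\xi_++\xi_-$, according to the eigenvalues of $Df(z)$ of modulus greater than 1 and the others. Choose norms and numbers $\kappa_+>\kappa_->1$ such that

$$|Df(z)\xi_+|\ge\kappa_+|\xi_+|,\qquad |Df(z)\xi_-|\le\kappa_-|\xi_-|,$$

and put $|\xi|=\max(|\xi_+|,|\xi_-|)$. Take a closed ball $\mathcal B$ about $z$ on which $f-Df(z)$ has Lipschitz constant less than $(\kappa_+-\kappa_-)/2$.

Let $\mathcal C=\{\xi:|\xi_+|>|\xi_-|\}$. If $x,x'\in\mathcal B$ and $x-x'\in\mathcal C$, then $f(x)-f(x')$ lies in $\mathcal C$ and is longer by a factor at least $\kappa_-$. Likewise $Df(x)\mathcal C\subset\mathcal C$. Let $\mathcal S$ be the closed set of points whose forward orbits stay in $\mathcal B$. As $\mathcal B$ is bounded, no two points of $\mathcal S$ have their difference in $\mathcal C$.

We claim that every $f^{-l}(\mathcal S)$ is null. These sets increase with $l$, so it suffices to consider large $l$. Let $r_l$ be the maximal rank of $Df^l$ on the manifold. The integers $r_l$ do not increase, so $r_{2l}=r_l$ for large $l$. By analyticity and connectedness, $Df^{2l}$ has rank $r_{2l}$ almost everywhere.

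Suppose $f^{-l}(\mathcal S)$ has positive measure. Choose a density point $x$ in it at which $Df^{2l}$ has rank $r_{2l}$, and put $y=f^l(x)\in\mathcal S$. Every direction at $x$ is a limit of secant directions within $f^{-l}(\mathcal S)$, and $f^{2l}$ maps this set into $\mathcal S$. Since $\mathcal C$ is open, the range of $Df^{2l}(x)$ does not meet $\mathcal C$.

That range has dimension $r_l$. It lies in the range of $Df^l(y)$, whose dimension is at most $r_l$, so the two ranges coincide. But the orbit of $y$ stays in $\mathcal B$, and therefore $Df^l(y)\mathcal C\subset\mathcal C$. This contradiction proves the claim.

The interiors of countably many such balls cover all unstable fixed points. An orbit converging to one of these points eventually stays in one of the balls. ∎

We shall compare the sweep with a linear one. For $p=I-P_X$, define on $X^\perp$

$$M(X,\lambda)=(I-\omega\Pi(pV_J,\lambda))\cdots(I-\omega\Pi(pV_1,\lambda)), \tag{3.9}$$

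whenever $a_\lambda$ is positive definite on every $pV_j$. This is the error propagator of linear SOR for the shifted problem with $X$ deflated.

**Theorem 3.5.** *Let $0<\omega<2$. For every $X^0\in\mathcal U$ the subspaces $X^n$ converge geometrically to an invariant subspace of (1.1). For almost every $X^0\in\mathcal U$,*

$$\lambda_i(X^n)\to\lambda_i,\qquad i=1,\dots,m.$$

*Proof. Convergence.* Take $\sigma=\lambda_m(X^0)$. In this proof the constants in $O(\cdot)$ may depend on the whole problem. The numbers $\Phi_n=\Phi(X^n)$ decrease to a limit $\Phi_\infty$, so $r_n=\|R(X^n)\|_F\to0$ by (3.8).

Each unit Ritz vector in $X^n$ is within $O(r_n)$ of an eigenspace of $K$. For large $n$, the projections of the Ritz vectors onto these eigenspaces span an $m$-dimensional invariant subspace $H^n$ at distance $O(r_n)$ from $X^n$. Invariant subspaces are critical points of $\Phi$, so $\Phi_n-\Phi(H^n)=O(r_n^2)$.

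The function $\Phi$ takes only finitely many values on invariant subspaces. Hence $\Phi(H^n)=\Phi_\infty$ for large $n$, and (3.8) gives

$$\Phi_n-\Phi_\infty=O(\Phi_n-\Phi_{n+1}).$$

Thus $\Phi_n$ converges geometrically. By (3.5) and (3.6), so do the projectors $P_{X^n}$. The limit $H\in\mathcal U_\sigma$ has zero residual and is therefore invariant.

*Linearization.* Every invariant $H\in\mathcal U$ is fixed by each $F_j$, with $W=pV_j$ and $p=I-P_H$. Let $u_1,\dots,u_m$ be a basis of $H$ consisting of eigenvectors, with eigenvalues $\lambda_i(H)$. Parametrize nearby subspaces as $\operatorname{span}\{u_i-y_i\}$, with $y_i\in H^\perp$. Since $W$ depends analytically on the subspace, (3.3) shows that $F_j$ acts by

$$y_i\mapsto\big(I-\omega\Pi(pV_j,\lambda_i(H))\big)y_i+O\Big(\sum_k\|y_k\|^2\Big).$$

Hence $DF(H)$ is the direct sum of the operators $M(H,\lambda_i(H))$.

*Instability of wrong limits.* Suppose that the eigenvalues in $H$ are not $\lambda_1,\dots,\lambda_m$. For $\lambda=\lambda_m(H)$, the form $a_\lambda$ then takes a negative value on $H^\perp$. We apply Ostrowski's energy argument to $M=M(H,\lambda)$.

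Each factor $I-\omega\Pi$ in (3.9) lowers $a_\lambda(y)$ by $\omega(2-\omega)a_\lambda(\Pi y)$. Thus $d(y)=a_\lambda(y)-a_\lambda(My)$ is a non-negative quadratic form. If $d(y)=0$, then $y$ is $a_\lambda$-orthogonal to every $pV_j$, and hence to their sum $H^\perp$. So $a_\lambda$ descends to the quotient of $H^\perp$ by $\ker d$, and $d\ge\eta|a_\lambda|$ for some $\eta>0$. When $a_\lambda(y)<0$, this gives

$$a_\lambda(M^ny)\le(1+\eta)^na_\lambda(y).$$

The spectral radius of $M$ therefore exceeds 1, and $H$ is unstable. By lemma 3.1, lemma 3.4 applies to $F:\mathcal U\to\mathcal U$ and completes the proof. ∎

For one vector the start need not be admissible. With $\omega=1$, the step outside $\mathcal U$ is understood as the plain Rayleigh–Ritz step.

**Corollary 3.6.** *Let $m=\omega=1$. Suppose that some $v\in V_1$ has Rayleigh quotient $\nu$ and is not an eigenvector of (1.1). Then $\lambda_1(X^n)\to\lambda_1$ for almost every initial vector in $\mathbb R^N$. This covers coordinate relaxation with $B=I$ and $A$ irreducible, if the cycle begins at a smallest diagonal entry.*

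*Proof.* We have $a_\nu(V_1,v)=0$, while $a_\nu(x,v)\ne0$ for almost every $x$. For such $x$, the quantity $a_\nu(x+sv)=a_\nu(x)+2sa_\nu(x,v)$ is negative for some $s$. So almost every coset $x+V_1$ contains a non-empty relatively open set of admissible vectors. The first step depends only on the coset. By Fubini's theorem, a set of failing cosets of positive measure would contradict theorem 3.5. ∎

**Remark 3.7.** Unlike the condition $\lambda_m(X^0)<\lambda_{m+1}$, admissibility can be checked without knowing the spectrum. Any random start in $\mathcal U$ with a density succeeds with probability one. One small random perturbation of an admissible subspace is therefore enough.

## 4. Convergence estimates

We first give an estimate under the classical hypothesis on the start.

**Theorem 4.1.** *If $X\in\mathcal U_\sigma$ and $\lambda_m(X)<\lambda_{m+1}$, then*

$$\Phi(F(X))\le\Big(1-\frac cm\,(\mu_m(X)-\mu_{m+1})\Big)\Phi(X).$$

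*Proof.* We use Lehmann's argument (see Parlett 1998). Take $\mu_{m+1}<s<\mu_m(X)$, let $K_X>0$ be the compression of $K-s$ to $X$, and put $R=R(X)|_X$. The operator $(K-s)^{-1}$ has exactly $m$ positive eigenvalues. They dominate its Ritz values in $(K-s)X$, which are the positive eigenvalues of the pencil $(K_X,K_X^2+R^*R)$. Summing reciprocals gives

$$\sum_{i\le m}(\mu_i-s)\le\operatorname{tr}K_X+\operatorname{tr}K_X^{-1}R^*R.$$

Thus $\Phi(X)\le\|R\|_F^2/(\mu_m(X)-s)$. Let $s\to\mu_{m+1}$ and apply (3.8). ∎

The main estimate needs no gap after $\lambda_m$. Let $u$ be a unit eigenvector with eigenvalue $\lambda=\lambda_i<\lambda_{m+1}$, and put

$$\gamma_i=\mu_i-\mu_{m+1},\qquad e(X)=a_\lambda((I-P_X)u),\qquad \ell=1+\log m.$$

By interlacing, the Ritz values of $K$ in $X^\perp$ are at least $\mu_{m+1},\dots,\mu_N$, respectively. Comparing traces shows that their total excess is $\Phi(X)$. Hence $K\le\mu_{m+1}+\Phi(X)$ on $X^\perp$. Since $a_\lambda(y)=\mu_i^{-1}[(\mu_i-K)y,y]$, we obtain

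$$\tfrac12\gamma_i\|y\|^2\le a_\lambda(y)\le\|y\|^2\qquad(y\in X^\perp,\ \ \Phi(X)\le\tfrac12\gamma_i). \tag{4.1}$$

In particular, $e(X)$ then controls $\sin^2\angle(u,X)$. Let $\rho(X,\lambda)$ be the norm of $M(X,\lambda)$ in the scalar product $a_\lambda$ on $X^\perp$.

**Theorem 4.2.** *There are constants $c,C$ with the following property. If $X\in\mathcal U_\sigma$, $\lambda_i<\lambda_{m+1}$ and $\tau:=\sqrt{m\Phi(X)}\le c\gamma_i$, then*

$$e(F(X))\le\Big(\rho(X,\lambda_i)^2+\frac{C\tau}{\gamma_i}\Big)e(X),\qquad \rho(X,\lambda_i)^2\le1-\frac{c\gamma_i}{\ell^2}. \tag{4.2}$$

*Proof.* By (3.5), $\sqrt m\,E\le C\tau$. For small $c$, both (4.1) and lemma 3.2 therefore apply. Put $p=I-P_0$ and $p_j=I-\hat P_j$, so that $p_j$ maps $V_j$ bijectively onto $W_j$. By (3.6) and the Cauchy–Schwarz inequality,

$$\sum_j\|(p_j-p)v_j\|\le C\tau|\mathbf v|. \tag{4.3}$$

On $W_j$ we have $a_\lambda\ge a_\sigma\ge2\delta\|\cdot\|^2$. Hence $a_\lambda(p_jv)\ge2\delta^3\|v\|^2$ for $v\in V_j$, by (3.7). For small $\tau$ it follows that

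$$a_\lambda(pv)\ge\delta^3\|v\|^2\qquad(v\in V_j). \tag{4.4}$$

*Comparison of the two sweeps.* Let $y_0=y=pu$ and $y_j=(I-\omega\Pi(W_j,\lambda))y_{j-1}$. By (3.3), $u-y_j\in X_j$. Write $y_j-y_{j-1}=p_jv_j$ with $v_j\in V_j$. Then, for all tuples $\mathbf w$,

$$t(\mathbf v,\mathbf w):=\sum_{k<j}a_\lambda(p_kv_k,p_jw_j)+\frac1\omega\sum_ja_\lambda(p_jv_j,p_jw_j)=-\sum_ja_\lambda(y,p_jw_j). \tag{4.5}$$

Replacing every $p_j$ by $p$ gives a form $t^\circ$ and a solution $\mathbf v^\circ$. For $M=M(X,\lambda)$ we have $My=y+p\sum v_j^\circ$. By (4.1) and (4.4),

$$t^\circ(\mathbf w,\mathbf w)=\tfrac12a_\lambda\Big(p\sum_jw_j\Big)+\Big(\frac1\omega-\frac12\Big)\sum_ja_\lambda(pw_j)\ge c|\mathbf w|^2.$$

By (2.2) and (4.3), all partial sums of the $pw_j$ or of the $p_jw_j$ have norm at most $C|\mathbf w|$. The off-diagonal parts of $t$ and $t^\circ$ differ by

$$\sum_ja_\lambda\Big(\sum_{k<j}p_kv_k,\,(p_j-p)w_j\Big)+\sum_ka_\lambda\Big((p_k-p)v_k,\,\sum_{j>k}pw_j\Big).$$

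Applying (4.3) here and on the diagonal, we find

$$|t(\mathbf v,\mathbf w)-t^\circ(\mathbf v,\mathbf w)|\le C\tau|\mathbf v||\mathbf w|.$$

The right-hand sides of the two systems differ by at most $C\tau\|y\||\mathbf w|$. For small $\tau$, coercivity now gives

$$|\mathbf v|+|\mathbf v^\circ|\le C\|y\|,\qquad |\mathbf v-\mathbf v^\circ|\le C\tau\|y\|.$$

Consequently $\|My\|\le C\|y\|$ and $\|y_J-My\|\le C\tau\|y\|$. Since $(I-P_J)u=(I-P_J)y_J$ and $P_JMy=(P_J-P_0)My$, we obtain

$$\|(I-P_J)u-My\|\le C\tau\|y\|.$$

Hence $e(F(X))\le a_\lambda(My)+C\tau\|y\|^2$. With (4.1), this is the first inequality in (4.2).

*The linear sweep.* Now let $y\in X^\perp$ be arbitrary, with corresponding solution $\mathbf v^\circ$. For any splitting $y=\sum w_j$,

$$a_\lambda(y)-a_\lambda(My)=\Big(\frac2\omega-1\Big)\sum_ja_\lambda(pv_j^\circ),\qquad a_\lambda(y)=-t^\circ(\mathbf v^\circ,\mathbf w). \tag{4.6}$$

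Choose the splitting with $|\mathbf w|^2\le\|y\|^2/\alpha_0\le2a_\lambda(y)/(\alpha_0\gamma_i)$. Then (4.4) and (4.6) give

$$1-\rho(X,\lambda)^2\ge\Big(\frac2\omega-1\Big)\frac{\delta^3\alpha_0\gamma_i}{2\|t^\circ\|^2}.$$

It remains to show that $\|t^\circ\|\le C\ell$. Its diagonal part has norm at most $1/\omega$. Write

$$a_\lambda(pv,pw)=[(I-K/\mu_i)v,w]+[\Theta v,w],$$

where $\operatorname{rank}\Theta\le2m$ and $\|\Theta\|\le2$. As $\mu_i\ge\frac12$, the first term contributes at most $3\beta$ to the off-diagonal part.

The block matrix $(Q_j\Theta Q_k)$ has rank at most $2m$ and norm at most $2\alpha^0$. Macaev's theorem states that triangular truncation has norm at most $C_0r$ in the Schatten $r$-norm, for $2\le r<\infty$, with $C_0$ an absolute constant (Gohberg & Krein 1970, ch. III). The second term therefore contributes at most $2\alpha^0C_0r(2m)^{1/r}$. Take $r=2+\log(2m)$. ∎

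**Corollary 4.3.** *Let $\lambda_i<\lambda_{m+1}$ and $X^0\in\mathcal U_\sigma$.*

*(i) If $m\Phi(X^0)\le c(\gamma_i/\ell)^4$, then for all $n\ge0$*

$$\sum_{k\le i}(\lambda_k(X^n)-\lambda_k)\le\frac{8\sigma i}{\gamma_i}\Big(1-\frac{c\gamma_i}{\ell^2}\Big)^n.$$

*(ii) For almost every $X^0\in\mathcal U_\sigma$, with $H=\lim X^n$,*

$$\limsup_{n\to\infty}\,(\lambda_i(X^n)-\lambda_i)^{1/n}\le\max_{k\le i}\rho(H,\lambda_k)^2\le1-\frac{c\gamma_i}{\ell^2}.$$

*Proof.* Let $u_1,\dots,u_i$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_i$. The operator $K$ dominates the rank $i$ operator $\sum_{k\le i}\mu_ku_ku_k^*$. Compressing both to $X$ gives $\sum_{k\le i}\mu_k(X)\ge\sum_{k\le i}\mu_k\|P_Xu_k\|^2$. Hence

$$\sum_{k\le i}(\lambda_k(X)-\lambda_k)\le4\sigma\sum_{k\le i}\sin^2\angle(u_k,X).$$

We have $\gamma_k\ge\gamma_i$, and $\Phi(X^n)$ does not increase. In case (i) the perturbation in (4.2) is thus absorbed at every sweep, and (4.1) gives the bound. In case (ii), $\Phi(X^n)\to0$ by theorem 3.5. The factor in (4.2) for $u_k$ then tends to $\rho(H,\lambda_k)^2$. ∎

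## 5. Examples

### (a) Pointwise block multigrid

Discretize the Dirichlet Laplacian on a Lipschitz polyhedron in $\mathbb R^d$, $d\le3$, by linear elements. Use a shape-regular, quasi-uniform hierarchy of uniformly refined meshes of sizes $h_k=2^{-k}h_0$. Let the $V_j$ be spanned by the individual hat functions of all levels, each taken once, in any fixed order. Then $\nu\asymp h_0^{-2}$. Take $\sigma=\nu/2$, so that $\delta=1/6$.

Every finite element function has a splitting $v=\sum v_k$ over the levels with

$$\sum_kh_k^{-2}\|v_k\|_{L^2}^2\lesssim\|\nabla v\|_{L^2}^2+h_0^{-2}\|v\|_{L^2}^2$$

(Bornemann & Yserentant 1993; Oswald 1994). With the $L^2$ stability of the nodal bases, this bounds $\alpha_0$ from below.

Normalize the hat functions, and consider levels $k\le l$. A coarse hat has non-zero $a$-product with only $O(2^{(l-k)(d-1)})$ fine hats, namely those meeting coarse faces. Each such product is $O(2^{-(l-k)d/2})$, and each fine hat meets $O(1)$ coarse hats. The matrix of absolute values of these products thus has norm $O(2^{-(l-k)/2})$. The corresponding matrix for $\sigma b$ has norm $O(2^{-k-l})$. Summation over the levels bounds $\alpha^0$ and $\beta$ for every ordering.

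All constants in §4 are therefore independent of $h_0$, of the number of levels and of $m$. An $H^1$-stable quasi-interpolant shows that the $m$th Ritz value on the coarsest mesh is $O(\lambda_m)$ once $h_0^2\lambda_m$ is small. So starts with $\lambda_m(X^0)<\sigma$ are available as soon as that mesh resolves the wanted wavelengths. It need not resolve any spectral gap.

Suppose in addition that $2\lambda_{m+1}\le\nu\le\kappa\lambda_{m+1}$. Then every $\lambda_i\le\frac12\lambda_{m+1}$ has $\gamma_i\ge1/(4\kappa)$. From almost every start in $\mathcal U_\sigma$, all these eigenvalues converge with asymptotic factor at most $1-c/(\kappa\ell^2)$ per sweep, however they are clustered.

### (b) Acceleration by over-relaxation

Let $A$ be the five-point Dirichlet Laplacian on the unit square with mesh size $h$, and let $B=I$. Relax the coordinates lexicographically, so that $\nu=4h^{-2}$, and take $\omega=2/(1+h)$. Fix $m$ and let $h$ be small. We claim that for almost every admissible start and every $\lambda_i<\lambda_{m+1}$,

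$$\limsup_{n\to\infty}\,(\lambda_i(X^n)-\lambda_i)^{1/n}\le1-\frac{h}{1+C_m/(\lambda_{m+1}-\lambda_i)}, \tag{5.1}$$

where $C_m$ depends only on $m$.

The proof adapts a classical energy estimate for SOR (cf. Young 1971). Let $H$ be the limit, $p=I-P_H$ and $\lambda=\lambda_k$ with $k\le i$. The matrix of $a_\lambda(p\,\cdot,p\,\cdot)$ differs from $A-\lambda I$ by a matrix of Frobenius norm at most $\sqrt m\,\lambda_m$. Write it as $D+L+L^{\mathsf T}$, with $D$ diagonal and $L$ strictly lower triangular. In Euclidean norms, with constants depending on $m$,

$$D=4h^{-2}I+O(1),\qquad \|L\|\le2h^{-2}+O(1),\qquad LD^{-1}L^{\mathsf T}\le\tfrac14D+O(1).$$

Since $1/\omega-1/2=h/2$, every $y\in H^\perp$ satisfies

$$\|D^{-1/2}(D/\omega+L^{\mathsf T})y\|^2\le\tfrac14h^2(Dy,y)+a_\lambda(y)+O(1)(y,y)\le a_\lambda(y)+C_m(y,y).$$

In coordinates, (4.6) reads

$$a_\lambda(y)-a_\lambda(My)=h(Dv,v),\qquad a_\lambda(y)=-((D/\omega+L)v,y).$$

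Hence $a_\lambda(y)^2\le(Dv,v)\,(a_\lambda(y)+C_m(y,y))$. As $a_\lambda(y)\ge(\lambda_{m+1}-\lambda_i)(y,y)$, the right-hand side of (5.1) bounds $\rho(H,\lambda)^2$. Corollary 4.3(ii) proves the claim.

For a fixed gap $\lambda_{m+1}-\lambda_i$, the method thus needs asymptotically $O(h^{-1})$ sweeps per digit, as linear SOR does.

### (c) The admissibility threshold

Let $B=I$, and let $A$ be the direct sum of the $1\times1$ matrix $(2)$ and $m$ copies of

$$\begin{pmatrix}3&2\\2&3\end{pmatrix}.$$

Then $\lambda_1=\dots=\lambda_m=1$. For coordinate relaxation in the natural order, $\nu=2$. Take $\omega=1$, and let $e_1$ be the first coordinate vector.

Suppose that the projection $X'$ of $X^0$ onto $e_1^\perp$ has dimension $m$ and $\lambda_m(X')>2$. The first step retains the eigenvector $e_1$. Every later step either adds nothing or discards a Ritz vector with Ritz value at least 3. So $e_1$ is never discarded, and the iteration fails.

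These starts form an open set. It contains the span of $m-1$ eigenvectors for the eigenvalue 1 together with $e_1+sv$, where $Av=5v$, $v\neq0$ and $s\ne0$. As $s\to0$, the largest Ritz value of this span tends to $\nu$. Thus for every $m$, theorem 3.5 becomes false in general if the threshold $\nu$ is raised by any amount.

## Epilegomena

For relaxation along fixed subspaces, the hypothesis $\lambda_m(X^0)<\lambda_{m+1}$ can be replaced, up to a null set, by the checkable hypothesis $\lambda_m(X^0)<\nu$. The eventual speed is then governed by linear SOR for the deflated problem.

The results have limits. They assume exact arithmetic and a fixed cyclic order, and they do not concern the original SER, whose directions are residuals. They exclude from the cycle any subspace with $\lambda_1(V_j)\le\lambda_m(X^0)$, such as a full coarse space. Finally, theorem 3.5 does not bound the time spent near wrong invariant subspaces before the estimates of §4 apply. A bound on that time, holding with high probability and uniformly in the mesh, remains open.
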